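\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Distributed Momentum-Based Variance Reduction:\\ One Short Proof for Adaptive and Non-Adaptive Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanduri, Sharma, Kafle, Bulusu, Rajawat and Varshney proved that two distributed versions of STORM, one with adaptive and one with deterministic step sizes, find stationary points of a non-convex objective with a speedup linear in the number of workers. We give one short, self-contained proof of both theorems. It rests on writing the step size as a capped function of a running sum with bounded increments. The cap reduces the central step-size estimate to one line of algebra. The bounded increments remove the need to decouple the random step size from the gradients. The algorithms and their parameters are unchanged, and no constant is worse. For the adaptive algorithm the conclusion is stronger, since it controls the second moment of the gradient norm instead of the first.
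\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $K$ worker nodes (WNs), coordinated by a server node (SN), seek a stationary point of
\begin{align}
\label{eq:problem}
f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\E_{\xi\sim\mathcal D^{(k)}}\big[f^{(k)}(x;\xi)\big],\qquad x\in\mathbb R^n .
\end{align}
The functions need not be convex. Worker $k$ can sample only from $\mathcal D^{(k)}$, and these distributions may differ arbitrarily. Khanduri et al.\ \cite{source} introduced two algorithms for this problem, AD-STORM and D-STORM, in which each WN draws one sample per round. Their main result \cite[Theorem IV.3]{source} and its non-adaptive counterpart \cite[Theorem V.3]{source} give an expected gradient norm of $\tilde O((KT)^{-1/3})$ after $T$ rounds, for large $T$. The two theorems are proved separately, with thirteen lemmas in all. The purpose of this paper is to prove them more simply.

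\subsection{Related Work and Contributions}
\subsubsection{Centralized Algorithms}
Stochastic gradient descent has rate $O(T^{-1/4})$ on smooth non-convex problems \cite{GL}. Under mean-square smoothness, SPIDER \cite{spider} attains $O(T^{-1/3})$, which is optimal \cite{lower}. STORM, due to Cutkosky and Orabona \cite{storm}, and the hybrid method of \cite{hybrid} replace the periodic large batches of SPIDER by momentum. The analysis in \cite{storm} combines a descent inequality with a recursion for the squared estimation error, weighted by the inverse step size. Its Appendix B repeats the argument for deterministic step sizes.

Shorter analyses are known for other parameter choices. Liu, Nguyen and Tran-Dinh \cite{LNT} and, more recently, Jiang et al.\ \cite[Theorem 1]{geometries} treat a constant step size chosen from the horizon. Xu and Xu \cite{XX} treat deterministic decreasing step sizes with minibatches. These results do not contain the theorems of \cite{source}. They do not allow random step sizes, and they need step sizes strictly below $1/L$, where $L$ is the smoothness constant. For large $K$, the schedules that give linear speedup in \cite{source} start at exactly $1/L$. The methods of \cite{stormplus,meta,ada} need no problem constants, but they use different step-size rules.

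\subsubsection{Distributed Algorithms}
The proofs in \cite{source} carry the argument of \cite{storm} over to $K$ workers, with larger steps and a time-varying offset $w_t$ in the step size. STEM \cite{stem} adds local updates to the non-adaptive method. We know of no proof of the theorem for AD-STORM other than the original one.

Our proof keeps the strategy of \cite{storm,source}. The descent inequality, the error recursion, its weighting by the inverse step size and the logarithmic sum all come from those papers. As in \cite{LNT}, we state the recursion conditionally, leave the step length in it, and sum it before combining it with descent; see also \cite{meta}. This makes the seven lemmas on cross terms and centering in the appendices of \cite{source} unnecessary, and no potential function has to be chosen. Our own contributions are the following.
\begin{itemize}
\item We control the growth of the inverse step size by the single line \eqref{eq:oneline}, which uses the cap $1/L$. It replaces a seven-step estimate in \cite{source}, adapted from \cite{storm}, that uses concavity of the cube root, a shift of the running sum and monotonicity of $w_t$.
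\item We remove the Cauchy--Schwarz argument by which \cite{storm,source} separate the last step size from the gradients. The bound of \cite{source} does not need it, and without it we obtain a second-moment guarantee.
\item We prove the adaptive and non-adaptive results together. The proof uses only that the increments of the running sum are bounded and dominate the noise variance in conditional mean.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:problem} lists the assumptions, and Section~\ref{sec:algorithms} puts the two algorithms in a common form. Section~\ref{sec:analysis} contains the whole proof and recovers the statements of \cite{source}. Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors. We write $\E_t$ for expectation given the samples of rounds $1,\dots,t$, and $\Var_t X=\E_t\|X-\E_tX\|^2$. Thus $\E_t\|X\|^2=\|\E_tX\|^2+\Var_tX$ and $\Var_t(X+Y)\le 2\Var_tX+2\Var_tY$, and variances of conditionally independent vectors add.

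\section{Problem Formulation}
\label{sec:problem}
We fix a starting point $x_1$ and assume that $\Delta=f(x_1)-\inf f$ is finite. In round $t$, worker $k$ draws $\xi_t^{(k)}\sim\mathcal D^{(k)}$, independently of all other samples. The following conditions hold for every $k$ and all $x,y\in\mathbb R^n$, with $\xi\sim\mathcal D^{(k)}$.

\begin{assump}[Smoothness]
\label{as:smooth}
$\E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2$, where $L>0$.
\end{assump}

\begin{assump}[Stochastic Gradients]
\label{as:noise}
We have $\E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x)$ and $\E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2$. For AD-STORM only, we also have $\|\nabla f^{(k)}(x;\xi)\|\le G$.
\end{assump}

By Jensen's inequality, $\nabla f$ is then $L$-Lipschitz.

\begin{rem}
Assumption 1 of \cite{source} says in words that every sample function is $L$-smooth, which implies Assumption~\ref{as:smooth}. The formula displayed there omits the squares, but the squared form is the one used in both error contraction lemmas of that paper.
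\end{rem}

\begin{defn}[$\epsilon$-stationary Point]
A random point $x$ is $\epsilon$-stationary if $\E\|\nabla f(x)\|\le\epsilon$.
\end{defn}

\section{Distributed Algorithms: AD-STORM and D-STORM}
\label{sec:algorithms}
In both algorithms all WNs hold the same iterate $x_t$ and the same direction $d_t$, so we drop the bars used in \cite{source}. The algorithms differ only in a constant $H>0$ and a scalar sequence $q_t\in[0,H^2]$:
\begin{align*}
\text{AD-STORM:}&\quad H=G,\quad q_t=\frac1K\sum_{k=1}^K\|\nabla f^{(k)}(x_t;\xi_t^{(k)})\|^2; &
\text{D-STORM:}&\quad H=\sigma,\quad q_t=\sigma^2 .
\end{align*}
Let $S_t=q_1+\dots+q_t$, with $S_0=0$. Given $\kappa,c>0$, the step sizes of \cite{source} are
\begin{align}
\label{eq:schedule}
\eta_t=\frac{\kappa}{(w_t+S_t)^{1/3}},\qquad w_t=\max\Big\{2H^2,\ \kappa^3L^3-S_t,\ \frac{\kappa^3c^3}{L^3}\Big\},\qquad t\ge0 .
\end{align}
Algorithm~\ref{alg} gives the updates. Note that $d_t$, $\eta_t$, $a_{t+1}$ and $x_{t+1}$ are determined by the samples of the first $t$ rounds.

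\begin{algorithm}[t]
\caption{AD-STORM and D-STORM \cite{source}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $x_1$, $\kappa$, $c$. Set $d_1=\frac1K\sum_{k}\nabla f^{(k)}(x_1;\xi_1^{(k)})$.
\For{$t=1$ to $T$}
\State Form $q_t$, compute $\eta_t$ from \eqref{eq:schedule}, and set $a_{t+1}=c\eta_t^2$ and $x_{t+1}=x_t-\eta_td_t$.
\State WN $k$ sends $d_{t+1}^{(k)}=\nabla f^{(k)}(x_{t+1};\xi_{t+1}^{(k)})+(1-a_{t+1})\big(d_t-\nabla f^{(k)}(x_t;\xi_{t+1}^{(k)})\big)$.
\State The SN broadcasts $d_{t+1}=\frac1K\sum_k d_{t+1}^{(k)}$.
\EndFor
\State \textbf{Return} $x_a$, drawn uniformly from $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

The dependence of $w_t$ on $t$ only caps the step size at $1/L$. Indeed, with $u_t=1/\eta_t$, the schedule \eqref{eq:schedule} reads
\begin{align}
\label{eq:cap}
u_t^3=\max\Big\{L^3,\ \frac{w+S_t}{\kappa^3}\Big\},\qquad\text{where}\quad w=\max\Big\{2H^2,\ \frac{\kappa^3c^3}{L^3}\Big\}.
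\end{align}
We use it in this form.

\section{Analysis: AD-STORM and D-STORM}
\label{sec:analysis}
Let $e_t=d_t-\nabla f(x_t)$. Throughout this section Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, $\kappa>0$ is arbitrary, and
\begin{align}
\label{eq:c}
c\ \ge\ \frac{28L^2}{K}+\frac{H^2}{2L\kappa^3}.
\end{align}
The first lemma holds on every sample path.

\begin{lemma}[Step Sizes]
\label{lem:steps}
For all $t,T\ge1$ we have $\eta_t\le1/L$, $a_{t+1}\le1$, and
\begin{align}
(1-a_{t+1})u_t&\le u_{t-1}-\frac{28L^2}{K}\eta_t, \label{eq:drift}\\
\sum_{t=1}^T\eta_t^3q_{t+1}&\le\kappa^3\ln(T+1). \label{eq:log}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:cap}, $u_t\ge u_{t-1}\ge L$ and $u_t\ge c/L$. Hence $a_{t+1}=c/u_t^2\le1$, and
\begin{align}
\label{eq:oneline}
2L\,u_t(u_t-u_{t-1})\ \le\ u_t(u_t^2-u_{t-1}^2)\ \le\ u_t^3-u_{t-1}^3\ \le\ H^2/\kappa^3 .
\end{align}
With \eqref{eq:c} this gives $u_t-u_{t-1}\le(c-28L^2/K)\eta_t$, which is \eqref{eq:drift} because $a_{t+1}u_t=c\eta_t$. Finally, $\kappa^3u_t^3\ge 2H^2+S_t\ge H^2+S_{t+1}$ and $S_{T+1}-S_1\le H^2T$, so
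\[
\sum_{t=1}^T\frac{\eta_t^3q_{t+1}}{\kappa^3}\le\sum_{t=1}^T\frac{S_{t+1}-S_t}{H^2+S_{t+1}}\le\int_{S_1}^{S_{T+1}}\frac{ds}{H^2+s}\le\ln(T+1). \qedhere
\]
\end{proof}

The second lemma is one computation of a mean and a variance. It is the only step that involves the individual workers or the choice of algorithm.

\begin{lemma}[Error Contraction]
\label{lem:error}
We have $\E\|e_1\|^2\le\sigma^2/K$ and, for $t\ge1$,
\begin{align}
\label{eq:error}
\E_t\|e_{t+1}\|^2\le(1-a_{t+1})\|e_t\|^2+\frac2K\Big(L^2\eta_t^2\|d_t\|^2+a_{t+1}^2\,\E_tq_{t+1}\Big).
\end{align}
\end{lemma}
\begin{proof}
The vector $e_1$ is an average of $K$ independent centered vectors of variance at most $\sigma^2$, which gives the first claim. For the second, put $a=a_{t+1}\in[0,1]$ and write
\[
d_{t+1}^{(k)}=(1-a)(d_t+Y_k)+aX_k,\qquad X_k=\nabla f^{(k)}(x_{t+1};\xi_{t+1}^{(k)}),\qquad Y_k=X_k-\nabla f^{(k)}(x_t;\xi_{t+1}^{(k)}).
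\]
Unbiasedness gives $\E_te_{t+1}=(1-a)e_t$, and the vectors $d_{t+1}^{(k)}$ are conditionally independent. Therefore
\begin{align*}
\E_t\|e_{t+1}\|^2&=(1-a)^2\|e_t\|^2+\frac1{K^2}\sum_{k=1}^K\Var_t d_{t+1}^{(k)}\\
&\le(1-a)\|e_t\|^2+\frac2{K^2}\sum_{k=1}^K\big(\E_t\|Y_k\|^2+a^2\Var_tX_k\big).
\end{align*}
Assumption~\ref{as:smooth} gives $\E_t\|Y_k\|^2\le L^2\eta_t^2\|d_t\|^2$. Also $\frac1K\sum_k\Var_tX_k\le\E_tq_{t+1}$: for D-STORM because $\Var_tX_k\le\sigma^2$, and for AD-STORM because $\Var_tX_k\le\E_t\|X_k\|^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise} and condition \eqref{eq:c}, both AD-STORM and D-STORM satisfy, for every $T\ge1$,
\[
\E\sum_{t=1}^T\|\nabla f(x_t)\|^2\le M_TU_T,
\]
where
\[
M_T=\frac{12}{5}\Delta+\frac{w_0^{1/3}\sigma^2}{20L^2\kappa}+\frac{c^2\kappa^3}{10L^2}\ln(T+1),\qquad U_T=\max\Big\{L,\ \frac{(w+H^2T)^{1/3}}{\kappa}\Big\}.
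\]
\end{theorem}
\begin{proof}
By \eqref{eq:cap}, $L\le u_t\le U_T$ for $0\le t\le T$ on every sample path. Define
\[
\mathcal G=\E\sum_{t=1}^T\eta_t\|\nabla f(x_t)\|^2,\qquad \mathcal E=\E\sum_{t=1}^T\eta_t\|e_t\|^2 .
\]
Both are finite, by induction from Lemma~\ref{lem:error} and $\|\nabla f(x_{t+1})\|\le\|\nabla f(x_t)\|+\|d_t\|$. We bound each in terms of the other.

Smoothness and $\eta_t\le1/L$ give
\[
f(x_{t+1})-f(x_t)\le-\eta_t\langle\nabla f(x_t),d_t\rangle+\frac{\eta_t}{2}\|d_t\|^2=\frac{\eta_t}{2}\big(\|e_t\|^2-\|\nabla f(x_t)\|^2\big).
\]
Summing and taking expectations, we get
\begin{align}
\label{eq:first}
\mathcal G\le2\Delta+\mathcal E .
\end{align}

Next, multiply \eqref{eq:error} by $Ku_t/L^2$ and apply \eqref{eq:drift}. Since $u_t$ is known after round $t$,
\[
28\eta_t\|e_t\|^2\le2\eta_t\|d_t\|^2+\frac K{L^2}\Big(u_{t-1}\|e_t\|^2-\E_t\big[u_t\|e_{t+1}\|^2\big]\Big)+\frac{2c^2}{L^2}\E_t\big[\eta_t^3q_{t+1}\big].
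\]
Take expectations and sum over $t\le T$. The first term on the right contributes at most $4\mathcal G+4\mathcal E$, because $d_t=\nabla f(x_t)+e_t$. The second telescopes to at most $u_0\sigma^2/L^2$. The third is bounded by \eqref{eq:log}. Hence
\begin{align}
\label{eq:second}
24\,\mathcal E\le4\,\mathcal G+\frac{u_0\sigma^2+2c^2\kappa^3\ln(T+1)}{L^2}.
\end{align}
As $u_0=w_0^{1/3}/\kappa$, adding $24$ times \eqref{eq:first} to \eqref{eq:second} gives $\mathcal G\le M_T$. The theorem follows because $\eta_t\ge1/U_T$.
\end{proof}

The two convergence theorems of \cite{source} are weakenings of this bound.

\begin{cor}[Theorems IV.3 and V.3 of \cite{source}]
\label{cor:source}
For any $b>0$ and any real $\alpha$, let
\begin{align}
\label{eq:params}
\kappa=\frac{bK^\alpha H^{2/3}}{L},\qquad c=\frac{28L^2}{K}+\frac{2^{2/3}H^2}{3L\kappa^3},
\end{align}
and put $\displaystyle M(s)=3\Delta+\frac{w_0^{1/3}\sigma^2}{20L^2\kappa}+\frac{c^2\kappa^3}{10L^2}\ln s$.
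\begin{enumerate}[(i)]
\item AD-STORM satisfies
\[
\E\sqrt{\sum_{t=1}^T\|\nabla f(x_t)\|^2}\le\bigg(\E\,\frac{M(T+2)\,(w_T+G^2T)^{1/3}}{\kappa}\bigg)^{1/2}.
\]
\item D-STORM satisfies
\[
\E\|\nabla f(x_a)\|^2\le\frac{M(T+1)}{\kappa}\bigg(\frac{w_T^{1/3}}{T}+\frac{\sigma^{2/3}}{T^{2/3}}\bigg).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Condition \eqref{eq:c} holds because $2^{2/3}/3>1/2$, and clearly $M_T\le M(T+1)\le M(T+2)$. On every sample path, $w_T\ge w$ and $w_T+H^2T\ge w_T+S_T\ge\kappa^3L^3$, so $U_T\le(w_T+H^2T)^{1/3}/\kappa$. Part (i) now follows from Theorem~\ref{thm:main} and Jensen's inequality. For (ii), divide by $T$ and use $(x+y)^{1/3}\le x^{1/3}+y^{1/3}$.
\end{proof}

Linear speedup follows by substituting the parameters.

\begin{cor}
\label{cor:speedup}
In \eqref{eq:params}, take $\alpha=2/3$ and $b^3\ge2^{2/3}/84$. For every $T\ge1$, both algorithms satisfy
\[
\E\|\nabla f(x_a)\|^2\le\Big(3L\Delta+3\sigma^2+314\,b^3H^2\ln(T+1)\Big)\bigg(\frac{56}{T}+\frac{1}{b\,(KT)^{2/3}}\bigg).
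\]
In particular, $\E\|\nabla f(x_a)\|=\tilde O((KT)^{-1/3})$ for $T\ge b^3K^2$. Each WN needs $\tilde O(\epsilon^{-2}+K^{-1}\epsilon^{-3})$ stochastic gradients to reach an $\epsilon$-stationary point, which is $\tilde O(K^{-1}\epsilon^{-3})$ for $\epsilon\le1/K$.
\end{cor}
\begin{proof}
The condition on $b$ gives $c\le56L^2/K$ and $2^{1/3}/b\le5$. Hence
\[
u_0=\max\Big\{L,\frac cL,\frac{2^{1/3}L}{bK^{2/3}}\Big\}\le56L,\qquad c^2\kappa^3\le56^2b^3LH^2,\qquad U_T\le u_0+\frac{LT^{1/3}}{bK^{2/3}}.
\]
Insert these bounds into Theorem~\ref{thm:main} and divide by $T$. If $T\ge b^3K^2$, then $1/T\le1/(b(KT)^{2/3})$. The remaining claims follow from Jensen's inequality, since each WN computes $2T+1$ stochastic gradients.
\end{proof}

\begin{rem}
The restriction $T\ge b^3K^2$ is also present in \cite{source}, in the proof of Corollary 2. For AD-STORM, the proof of Corollary 1 there uses the stronger condition that $S_T\ge b^3K^2G^2$ almost surely. We need no lower bound on the observed gradients, because $U_T$ is deterministic.
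\end{rem}

\section{Conclusion}
\label{sec:conclusion}
Once the step size is written in the capped form \eqref{eq:cap}, the guarantees for AD-STORM and D-STORM reduce to the two linear inequalities \eqref{eq:first} and \eqref{eq:second}. Random, decreasing step sizes are handled entirely by the pathwise Lemma~\ref{lem:steps}, and the $K$ workers enter only through additivity of variance. The same proof applies to any sequence $q_t\in[0,H^2]$ that is determined by the first $t$ rounds and whose conditional mean dominates the workers' average gradient variance.

\end{document}
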